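\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\begin{document}
\title[A short proof of Boedihardjo's estimate]{A short proof of Boedihardjo's estimate for functions with nonnegative Fourier coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of Boedihardjo's two-sided estimate for the expected value of a function $f:\{-1,1\}^{n}\to\mathbb{R}$ with nonnegative Fourier coefficients. The whole theorem reduces to the case of one monomial, where it says that the square of an average of $p$ signs is nonnegative, and has expected value $1/p$ if the signs are independent and uniform.
\end{abstract}
\maketitle

Every function $f:\{-1,1\}^{n}\to\mathbb{R}$ can be written uniquely as
\[f=\sum_{S\subset\{1,\ldots,n\}}a_{S}\chi_{S},\qquad\text{where }\chi_{S}(\epsilon)=\prod_{k\in S}\epsilon_{k}.\]
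The numbers $a_{S}$ are its Fourier coefficients. Boedihardjo \cite[Theorem 1]{B} showed that when they are nonnegative, any $p$ points of the cube yield an interval that is certain to contain the mean $\mathbb{E}f$ under the uniform distribution. He also computed the expected length of this interval for random points, and he applied the result to random Schr\"odinger operators.

In this note we simplify the proof. The argument in \cite{B}, which is the only earlier proof of the full theorem that we know, expands the error as a weighted sum of squares, enlarges the weights, converts the new sum back into an average over pairs of points, and identifies that average by a second Fourier expansion. The expected length is then found by a separate argument about the distribution of the product of two sample points.

Our observation is that all the assertions, including the one about the expected length, are linear in $f$, so it is enough to check them for one monomial. They then become statements about the square of a single number. No sum over $S$ has to be manipulated, and the separate probabilistic argument is replaced by the formula for the variance of a sample mean. Apart from linearity, the proof consists only of a special case that every proof has to cover.

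The ingredients are not new. The monomials are multiplicative and are eigenfunctions of the Laplacian of the cube (see, e.g., \cite{OD}), and both facts also underlie the computations in \cite{B}. The saving comes from making the reduction first. The lower bound on the error is an instance of the classical connection between positive definite kernels and energy minimization, where it is standard to check positivity on kernels of rank one (see, e.g., \cite[Lemma 2.3 and Theorem 3.5]{BMV}). Averages of characters over pairs of points also appear in the integration error bounds of \cite{KMO}.

We add two complements, neither of which is used in the proof. A standard pairwise independent sample lowers the number of evaluations of $f$ from $(n+1)p^{2}$ to $(n+1)p$ when $p$ is a power of $2$ (Remark \ref{rem1} and Example \ref{example1}). Also, the complex version of the theorem, for which \cite{B} suggests adapting the proof, follows directly from the real one (Theorem \ref{thm2}).

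We write $[n]=\{1,\ldots,n\}$. Points of $\{-1,1\}^{n}$ are multiplied coordinatewise, and $\sigma_{r}\epsilon$ is the point $\epsilon$ with its $r$th coordinate negated. Given a sample $X^{(1)},\ldots,X^{(p)}\in\{-1,1\}^{n}$, with repetitions allowed, and a function $h$ on $\{-1,1\}^{n}$, we put
\[Qh=\frac{1}{p^{2}}\sum_{i,j\in[p]}h(X^{(i)}X^{(j)}).\]
In this notation, Boedihardjo's theorem reads as follows.

\begin{theorem}\label{thm}
Let $f=\sum_{S\subset[n]}a_{S}\chi_{S}$ with all $a_{S}\geq0$, and put
\[g(\epsilon)=\frac{1}{2}\sum_{r=1}^{n}\bigl(f(\epsilon)-f(\sigma_{r}\epsilon)\bigr).\]
For every $p\geq1$ and every sample $X^{(1)},\ldots,X^{(p)}\in\{-1,1\}^{n}$,
\begin{equation}\label{eq1}
0\leq Qf-\mathbb{E}f\leq Qg.
\end{equation}
If the sample points are uniformly distributed and independent, or just pairwise independent, then
\begin{equation}\label{eq2}
\mathbb{E}(Qg)=\frac{1}{p}\,g(1,\ldots,1).
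\end{equation}
\end{theorem}

\begin{remark}\label{rem1}
The statement in \cite{B} assumes full independence, although the proof there also works for pairwise independence. The weaker assumption is useful for computing. Let $f$ be as in Theorem \ref{thm}, and suppose that for some $c>0$,
\begin{equation}\label{eq3}
|f(\epsilon)-f(\sigma_{r}\epsilon)|\leq\frac{c}{n}\qquad\text{for all }\epsilon\text{ and }r.
\end{equation}
Then $g(1,\ldots,1)\leq c/2$. By (\ref{eq1}), the interval $[Qf-Qg,Qf]$ always contains $\mathbb{E}f$. As in \cite[Remark 1]{B}, (\ref{eq2}) and Markov's inequality show that its length is at most $5c/p$ with probability at least $0.9$.

For $p=2^{k}$ we may use the standard subset construction of pairwise independent points (see, e.g., \cite{LW}). Take independent uniform points $Y_{0},\ldots,Y_{k}$ of the cube, index the sample by the sets $T\subset[k]$, and put
\[Y_{T}=\prod_{l\in T}Y_{l},\qquad X^{(T)}=Y_{0}Y_{T}.\]
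Then $X^{(T)}X^{(U)}=Y_{T\triangle U}$, which is uniform if $T\neq U$. Since $X^{(T)}$ is uniform conditionally on $Y_{1},\ldots,Y_{k}$, it is independent of this product. Hence $X^{(T)}$ and $X^{(U)}$ are independent and uniform for $T\neq U$. Each subset of $[k]$ equals $T\triangle U$ for exactly $p$ pairs $(T,U)$, so
\[Qh=\frac{1}{p}\sum_{T\subset[k]}h(Y_{T}).\]
Thus $(n+1)p$ values of $f$ determine the interval. This average over a random subgroup is an analogue of a randomized lattice rule (see, e.g., \cite[Section 4]{DGS}).
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm}]
Every member of (\ref{eq1}) and (\ref{eq2}) is linear in $f$ and vanishes when $f$ is constant. Since all $a_{S}\geq0$, we may therefore assume that $f=\chi_{S}$ with $S\neq\emptyset$. Negating $\epsilon_{r}$ negates $f$ if $r\in S$ and leaves it unchanged otherwise, so $\mathbb{E}f=0$ and $g=|S|f$. Since $f(xy)=f(x)f(y)$, we have $Qf=M^{2}$, where $M=\frac{1}{p}\sum_{i=1}^{p}f(X^{(i)})$. Thus (\ref{eq1}) and (\ref{eq2}) say that
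\[0\leq M^{2}\leq|S|M^{2}\qquad\text{and}\qquad|S|\,\mathbb{E}(M^{2})=\frac{|S|}{p}.\]
The first holds because $|S|\geq1$. The second holds because, for the random sample, $M$ is the average of $p$ pairwise independent signs, each of mean $0$ and variance $1$.
\end{proof}

\begin{example}\label{example1}
We apply Remark \ref{rem1} to \cite[Example 1]{B}, checking the hypotheses in the same way as there. Consider a simple graph on $n$ vertices with adjacency matrix $A$, diagonal degree matrix $D$ and Laplacian $\Delta=A-D$. For $\lambda,\gamma>0$, put
\[H_{\epsilon}=(\lambda+\gamma)I-\lambda\,\mathrm{diag}(\epsilon)-\Delta,\qquad f(\epsilon)=\frac{1}{n}\mathrm{Tr}\,H_{\epsilon}^{-1}.\]
With $B=((\lambda+\gamma)I+D)^{-1}$, we have
\[H_{\epsilon}^{-1}=\sum_{m=0}^{\infty}\bigl[B(\lambda\,\mathrm{diag}(\epsilon)+A)\bigr]^{m}B.\]
The series converges because the matrix in brackets has absolute row sum $(\lambda+d)/(\lambda+\gamma+d)<1$ at a vertex of degree $d$. The entries of each term are polynomials in $\epsilon$ with nonnegative coefficients. As $\epsilon_{k}^{2}=1$, it follows that $f$ has nonnegative Fourier coefficients. Next, $H_{\epsilon}\geq\gamma I$ because $-\Delta\geq0$. So the matrix
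\[H_{\epsilon}^{-1}-H_{\sigma_{r}\epsilon}^{-1}=H_{\epsilon}^{-1}(H_{\sigma_{r}\epsilon}-H_{\epsilon})H_{\sigma_{r}\epsilon}^{-1},\]
which has rank one, has norm at most $2\lambda/\gamma^{2}$. This gives (\ref{eq3}) with $c=2\lambda/\gamma^{2}$.

Given $0<\delta\leq\lambda/\gamma^{2}$, let $p$ be the least power of $2$ with $p\geq10\lambda/(\gamma^{2}\delta)$. One value of $f$ costs $O(n^{3})$ exact arithmetic operations. Hence $O(n^{4}\lambda/(\gamma^{2}\delta))$ such operations produce an interval that always contains $\mathbb{E}f$ and has length at most $\delta$ with probability at least $0.9$. The corresponding count in \cite{B} is $O(n^{4}\lambda^{2}/(\gamma^{4}\delta^{2}))$.
\end{example}

Finally, we deduce \cite[Theorem 2]{B}, with an extra middle term.

\begin{theorem}\label{thm2}
Let $f_{1}=\sum_{S\subset[n]}a_{S}\chi_{S}$ and $f_{2}=\sum_{S\subset[n]}b_{S}\chi_{S}$, where $a_{S}\in\mathbb{C}$, $b_{S}\in\mathbb{R}$ and $|a_{S}|\leq b_{S}$. Form $g$ from $f_{2}$ as in Theorem \ref{thm}. Then every sample satisfies
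\[|Qf_{1}-\mathbb{E}f_{1}|\leq Qf_{2}-\mathbb{E}f_{2}\leq Qg,\]
and (\ref{eq2}) holds if the sample points are uniform and pairwise independent.
\end{theorem}

\begin{proof}
Choose $\omega\in\mathbb{C}$ with $|\omega|=1$ and $\omega(Qf_{1}-\mathbb{E}f_{1})=|Qf_{1}-\mathbb{E}f_{1}|$. The function $f_{2}-\mathrm{Re}(\omega f_{1})$ has Fourier coefficients $b_{S}-\mathrm{Re}(\omega a_{S})\geq0$, and the left inequality of (\ref{eq1}) for this function is the first inequality claimed. The remaining assertions are Theorem \ref{thm} for $f_{2}$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{BMV} D.~Bilyk, R.~W.~Matzke and O.~Vlasiuk, Positive definiteness and the Stolarsky invariance principle, arXiv:2110.04138 (2021).
\bibitem{B} M.~T.~Boedihardjo, Estimation of expected value of function of i.i.d.~Bernoulli random variables, arXiv:1909.05837 (2019).
\bibitem{DGS} J.~Dick, T.~Goda and K.~Suzuki, Tractability results for integration in subspaces of the Wiener algebra, arXiv:2410.09060 (2024).
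\bibitem{KMO} H.~Kajiura, M.~Matsumoto and T.~Okuda, Approximation of integration over finite groups, difference sets and association schemes, arXiv:1903.00697 (2019).
\bibitem{LW} M.~Luby and A.~Wigderson, Pairwise independence and derandomization, Found. Trends Theor. Comput. Sci. 1 (2005), no.~4, 237--301.
\bibitem{OD} R.~O'Donnell, Analysis of Boolean functions, Cambridge Univ. Press, New York, 2014.
\end{thebibliography}
\end{document}
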